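\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eloc}{\mathcal{E}^{\mathrm{loc}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\title{\bf A Cube-Root Law for Online Updating Penalized Likelihood with Streaming Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With streaming data, a common way to select variables is to replace the past likelihood by a quadratic centered at the previous penalized estimate, and then to penalize again. This paper asks which penalty is best for that scheme. We answer the question for the Gaussian linear model with orthogonal batches, $p$ covariates and at most $s$ nonzero coefficients. If the estimate must be accurate throughout the stream, the best worst-case squared error after $N$ observations is of order $s^{2/3}p^{1/3}/N$, against $s\log(p/s)/N$ offline. The lower bound covers every sequence of additive nondecreasing penalties, and an explicit $\ell_0+\ell_1$ penalty attains it. The best convex penalty gives $(sp)^{1/2}/N$. With monotone thresholds, SCAD, MCP and refitting are worse still, giving at best $s^{1/3}p^{2/3}/N$. We also determine the dependence on the number of batches up to logarithms, and extend the cube-root law, for local risk, to coordinate updates with random covariates and any batch size.
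\end{abstract}

\noindent{\it Keywords:} Streaming data; Renewable estimation; Optimal penalty; Constrained risk inequality.

\section{Introduction}

When data arrive in batches and cannot be stored, an estimate has to be renewed from the newest batch and a summary of the earlier ones. The estimate may be needed at any time, so it should be accurate after every batch.

Let $(\by_t,\bX_t)$ be the $t$-th batch, with $n$ observations on $p$ covariates and log-likelihood $\ell_t$, and put $N_b=nb$. For low-dimensional models, Schifano et al.\ (2016) developed cumulative updating methods. Luo and Song (2020) showed that the previous estimate and the accumulated negative Hessian $\boldsymbol J_{b-1}$ suffice for efficient estimation in generalized linear models. For sparse models, Ma, Lin and Gai (2021) proposed the update
\begin{equation}\label{obj}
\hat\bb_b=\arg\min_{\bb}\Big\{\tfrac12(\bb-\hat\bb_{b-1})^T\boldsymbol J_{b-1}(\bb-\hat\bb_{b-1})-\ell_b(\bb)+P_b(\bb)\Big\},
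\end{equation}
and left the penalty $P_b$ to the user. They implemented the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), together with a refitting step and an online BIC.

Later work has concentrated on the LASSO and on changing the objective. Luo et al.\ (2023) analyzed \eqref{obj} with the LASSO and obtained an error bound containing a factor exponential in $b$. Gao et al.\ (2026) and Ham, Yu and Jacobson (2026) traced this factor to an omitted gradient term. By storing that term they recover the offline rate, and Ham et al.\ also compute the error in the score that the omission causes under the usual LASSO tuning. A parallel observation is familiar in optimization. Proximal and projected stochastic gradient methods identify sparsity poorly, whereas dual averaging does it well (Xiao, 2010; Steinhardt, Wager and Liang, 2014; Duchi and Ruan, 2021). None of these results says how accurate \eqref{obj} can be made by choosing the penalty and its tuning. A lower bound over a large class of separable penalties was proved offline by Zhang, Wainwright and Jordan (2017), but it rests on an ill-conditioned design.

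In this paper we find the best penalty, up to constants, in the most favorable case of \eqref{obj}: Gaussian errors and orthogonal batches. Table \ref{tab} lists the results. No penalty comes near the offline rate. The nearly unbiased penalties lose to the LASSO, and the LASSO loses to a combination of $\ell_0$ and $\ell_1$ penalties. In that combination, the price of a variable is roughly the BIC price divided by the number of batches. The main tool is an inequality that limits how often repeated shrinkage can let a weak signal through while keeping null coordinates small.

\begin{table}[h]
\centering
\caption{Best order of $N_b$ times the worst-case squared error, as $b\to\infty$.}\label{tab}
\begin{tabular}{lll}
\toprule
Class of methods & Best order & Attained by\\
\midrule
SCAD, MCP or refitting, monotone thresholds & $s^{1/3}p^{2/3}$ & hard thresholding\\
Convex penalties & $s^{1/2}p^{1/2}$ & LASSO\\
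All nondecreasing penalties & $s^{2/3}p^{1/3}$ & $\ell_0+\ell_1$\\
Offline estimators (known) & $s\log(p/s)$ & LASSO\\
\bottomrule
\end{tabular}
\end{table}

Section 2 reduces \eqref{obj} to a scalar recursion and states the main results. Section 3 treats the coordinate algorithm with random covariates and discusses tuning. Section 4 concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Methodologies and Main Results}

\subsection{Setup}

We write $c,C$ for positive universal constants, whose values may change. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Throughout, $1\le s\le p/2$, $k=p/s$ and $\hat\bb_0=\boldsymbol 0$.

\begin{condition}\label{c1}
The batches satisfy $\by_t=\bX_t\bb+\boldsymbol\epsilon_t$, with independent $\boldsymbol\epsilon_t\sim N(\boldsymbol 0,I_n)$ and nonrandom designs such that $\bX_t^T\bX_t=nI_p$.
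\end{condition}

\begin{condition}\label{c2}
The penalty is $P_b(\bb)=\sum_j\psi_b(|\beta_j|)$, where each $\psi_b:[0,\infty)\to[0,\infty)$ is nonrandom, nondecreasing and lower semicontinuous. Ties in \eqref{obj} are broken toward zero.
\end{condition}

\begin{remark}
Condition \ref{c2} lets both the shape and the size of the penalty change arbitrarily from batch to batch, and depend on $n$, $p$ and $s$. Condition \ref{c1} requires $n\ge p$. Section 3 allows any $n$.
\end{remark}

The normalized worst-case risk after $b$ batches is
\[
\cE_b=\sup_{\|\bb\|_0\le s}N_b\,E\|\hat\bb_b-\bb\|^2 .
\]
Its offline minimax value is of order $s\log k$ (see Donoho et al., 1992). We also use the local risk
\[
\Eloc=\sup_{L<\infty}\ \limsup_{b\to\infty}\ \sup_{\|\bb\|_0\le s,\ N_b\|\bb\|^2\le L}N_b\,E\|\hat\bb_b-\bb\|^2 .
\]
Since $\Eloc\le\limsup_b\cE_b\le\sup_b\cE_b$, lower bounds are strongest for $\Eloc$ and upper bounds are strongest for $\sup_b\cE_b$.

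\subsection{Renewable Shrinkage Recursion}

Fix a coordinate $j$ and put
\[
\mu=\sqrt n\,\beta_j,\qquad R_b=N_b\hat\beta_{b,j}/\sqrt n,\qquad Z_b=(\bX_b^T\by_b)_j/\sqrt n .
\]
The $Z_b$ are independent $N(\mu,1)$ variables, and we write $P_\mu$ and $E_\mu$ for their law and expectation. Since $\boldsymbol J_{b-1}=N_{b-1}I_p$, the update \eqref{obj} becomes
\begin{equation}\label{rec}
R_0=0,\qquad R_b=\eta_b(R_{b-1}+Z_b),
\end{equation}
where $\eta_b(z)$ minimizes $\frac12(r-z)^2+b\,\psi_b\{|r|/(b\sqrt n)\}$ over $r$.

For $z\ge0$ every minimizer lies in $[0,z]$. Adding the optimality inequalities at $z$ and $z'$ gives $\{\eta_b(z)-\eta_b(z')\}(z-z')\ge0$. Hence
\begin{equation}\label{shr}
\eta_b\text{ is odd and nondecreasing, and }0\le\eta_b(z)\le z\text{ for }z\ge0 .
\end{equation}
We call any nonrandom sequence $(\eta_b)$ satisfying \eqref{shr} a \emph{rule}. Refitting the selected coordinates without the penalty replaces $\eta_b(z)$ by $z\one\{\eta_b(z)\ne0\}$, which is again a rule.

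Define $\rho_b(\mu)=E_\mu(R_b-b\mu)^2/b$ and $\bar\rho_b=\sup_\mu\rho_b(\mu)$. Then $N_bE\|\hat\bb_b-\bb\|^2=\sum_j\rho_b(\sqrt n\beta_j)$, so
\begin{equation}\label{split}
\max\{s\bar\rho_b,\ p\rho_b(0)\}\le\cE_b\le s\bar\rho_b+p\rho_b(0).
\end{equation}

Our penalty has one parameter $M\ge1$. Define $\lambda_b$, $q_b$ and $h_b\ge0$ by
\begin{equation}\label{tune}
\lambda_b=\sqrt{M/b},\qquad \bar\Phi(h_b)=q_b=\frac1{2\sqrt{Mb}},
\end{equation}
and take
\begin{equation}\label{pen}
P_b(\bb)=\sqrt n\,\lambda_b\|\bb\|_1+\frac{h_b^2}{2b}\|\bb\|_0 .
\end{equation}
The corresponding rule is
\begin{equation}\label{rule}
\eta_b(z)=\operatorname{sign}(z)\,(|z|-\lambda_b)\,\one\{|z|>\lambda_b+h_b\}.
\end{equation}
Combining $\ell_0$ and $\ell_1$ penalties is a known offline device (Liu and Wu, 2007). What matters here is the calibration \eqref{tune}.

\subsection{Theoretical Properties}

Condition \ref{c1} is assumed in this subsection.

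\begin{theorem}[Cube-Root Law]\label{t1}
\ 

(a) Every rule satisfies $\Eloc\ge c\,s^{2/3}p^{1/3}$.

(b) The penalty \eqref{pen} with $M=k^{1/3}$ satisfies $\sup_{b\ge1}\cE_b\le C\,s^{2/3}p^{1/3}$.

(c) For every number of batches $B\ge1$,
\[
\frac{c\,s\min\{B,k^{1/3}\}}{\log^2k}\ \le\ \inf_{\rm rules}\ \max_{b\le B}\cE_b\ \le\ C\,s\min\{B\log k,\ k^{1/3}\}.
\]
\end{theorem}

Up to logarithms, the unavoidable loss therefore grows linearly in the number of batches, until it levels off at $(p/s)^{1/3}$. The maximum over $b$ in (c) is essential. If only one known batch mattered, we could penalize that batch alone and obtain the offline estimator.

The lower bounds come from the following inequality.

\begin{lemma}\label{l1}
For every rule and all $B\ge1$, $0<\mu\le1$ and $\gamma\ge1$,
\[
P_\mu(R_B>1/\mu)\le C\mu^4\Big\{\gamma^2\sum_{t\le B}E_0R_t^2+Be^{-\gamma^2/8}\Big\}+CBe^{-c/\mu}.
\]
\end{lemma}

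Informally, a drift $\mu$ looks like noise until the state reaches $1/\mu$, which takes about $\mu^{-2}$ batches. A rule that lets a signal make this climb must let null coordinates make it too. Each climb adds about $\mu^{-4}$ to $\sum_tR_t^2$. The lemma shows that no choice of penalties avoids this cost, and the next lemma shows that nothing more has to be paid.

\begin{lemma}\label{l2}
For every $M\ge1$ and $b\ge1$, the rule \eqref{rule} with \eqref{tune} satisfies $\bar\rho_b\le CM$ and $\rho_b(0)\le CM^{-2}$. If all $\lambda_b$ are replaced by $0$, then $\bar\rho_b\le CM$ and $\limsup_b\rho_b(0)\le CM^{-1/2}$.
\end{lemma}

\begin{remark}
Offline, reducing the normalized risk at zero to $\varepsilon$ raises the maximum risk only to order $\log(1/\varepsilon)$ (Bickel, 1983; Brown and Low, 1996). Lemmas \ref{l1} and \ref{l2} show that for \eqref{rec} the corresponding order is $\varepsilon^{-1/2}$.
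\end{remark}

We now turn to the standard penalties.

\begin{theorem}[Convex Penalties]\label{t2}
If Condition \ref{c2} holds and every $P_b$ is convex, then $\limsup_b\cE_b\ge\frac14\sqrt{sp}$. The LASSO penalty $P_b(\bb)=k^{1/4}\sqrt{n/b}\,\|\bb\|_1$ satisfies $\sup_b\cE_b\le13\sqrt{sp}$.
\end{theorem}

Call a rule \emph{nearly unbiased} if there are a constant $\kappa\ge1$ and a monotone sequence of thresholds $h_b\ge0$ such that
\[
\eta_b(z)=0\ \text{ for }|z|\le h_b,\qquad \eta_b(z)=z\ \text{ for }|z|>\kappa h_b .
\]
Hard thresholding, and hence the refitted LASSO, has $\kappa=1$. SCAD and MCP in the usual scaling $\psi_b=N_bp_{\omega_b}$, with level $\omega_b$ and a fixed shape parameter such as $3.7$ or $3$, have $h_b=N_b\omega_b/\sqrt n$ and $\kappa$ equal to the shape parameter.

\begin{theorem}[Nearly Unbiased Rules]\label{t3}
\ 

(a) Every nearly unbiased rule satisfies $\Eloc\ge c\,s^{1/3}p^{2/3}$. If $h_b>3\sqrt{\log b}$ for infinitely many $b$, then $\Eloc=\infty$.

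(b) Hard thresholding at the levels $h_b$ in \eqref{tune}, with $M=k^{2/3}$, satisfies $\limsup_b\cE_b\le C\,s^{1/3}p^{2/3}$.
\end{theorem}

These results explain the two terms in \eqref{pen}. The $\ell_0$ term makes false entries rare. The $\ell_1$ term pulls a falsely entered coordinate back to zero, where a nearly unbiased rule would let it wander like a random walk.

\section{Online Updating Coordinate Algorithm}

\subsection{Coordinate Updates with Random Covariates}

Ma, Lin and Gai (2021) compute their estimate by one coordinate update per batch, using only the diagonal of the accumulated Hessian. We consider this update under independent sampling.

\begin{condition}\label{c3}
The batches satisfy $\by_t=\bX_t\bb+\boldsymbol\epsilon_t$. All covariate entries are uniform on $\{-1,1\}$, all errors are $N(0,1)$, and these variables are independent. The batch size $n\ge1$ is arbitrary.
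\end{condition}

Every diagonal entry of the accumulated Hessian is now $N_b$. For a rule $(\eta_b)$ the coordinate update is
\begin{equation}\label{cd}
\hat\beta_{b,j}=\frac{\sqrt n}{N_b}\,\eta_b\left(\frac{N_b\hat\beta_{b-1,j}+\{\bX_b^T(\by_b-\bX_b\hat\bb_{b-1})\}_j}{\sqrt n}\right),\qquad j=1,\dots,p.
\end{equation}
For soft thresholding this is their formula (3.4). Under Condition \ref{c1} it equals \eqref{rec}. Under Condition \ref{c3} the coordinates interact, but no rule can profit from the interaction locally.

\begin{theorem}[Random Covariates]\label{t4}
Under Condition \ref{c3}, fix $n$, $p$, $L$ and any rule. As $b\to\infty$, the update \eqref{cd} satisfies
\[
\sup_{N_b\|\bb\|^2\le L}\Big|N_bE\|\hat\bb_b-\bb\|^2-\sum_{j=1}^p\rho_b(\sqrt n\beta_j)\Big|\to0 .
\]
Consequently the smallest $\Eloc$ is of order $s^{2/3}p^{1/3}$ over all rules, and of order $s^{1/3}p^{2/3}$ over nearly unbiased rules.
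\end{theorem}

\subsection{Tuning}

The online BIC of Ma, Lin and Gai (2021) adds $\log N_b$ per selected variable to twice the unpenalized objective. Under Condition \ref{c1}, minimizing it over refitted submodels is hard thresholding at $\sqrt{b\log N_b}$. A dropped variable, however, has state zero, and it must cross the threshold on the evidence of a single batch.

For any positive thresholds with $\liminf_b h_b/\sqrt b>0$, we have $\prod_bP_\mu(|Z_b|\le h_b)>0$ for every $\mu$. A nonzero coefficient is then estimated by zero forever with positive probability. At a fixed batch size, this rules out consistency both for that criterion and for SCAD or MCP under the usual oracle condition $\sqrt{N_b}\,\omega_b\to\infty$.

On the same scale, \eqref{pen} charges $h_b^2/b\sim\log(Mb)/b$ per variable. By Lemma \ref{l2} its risk is at most $C(sM+p/M^2)$ for every $M\ge1$, so $s$ needs to be known only up to a constant factor.

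\subsection{Summary of Algorithm}

Algorithm 1 costs $O(np)$ operations per batch. It stores only the current estimate and the batch count.

\begin{algorithm}[h]
\caption{Online updating with the $\ell_0+\ell_1$ penalty}
\begin{algorithmic}[1]
\STATE Input: batch size $n$ and sparsity bound $s$. Set $M=(p/s)^{1/3}$ and $\hat\bb_0=\boldsymbol 0$.
\FOR{$b=1,2,\dots$}
\STATE Compute $\lambda_b$ and $h_b$ from \eqref{tune}.
\STATE Compute $\hat\bb_b$ from \eqref{cd} with the rule \eqref{rule}.
\STATE Report $\hat\bb_b$ and discard the batch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

Feeding a penalized estimate back into the objective has a cost that no additive nondecreasing penalty removes. In the Gaussian model with orthogonal batches, the best achievable normalized risk is of order $s^{2/3}p^{1/3}$, and the LASSO, SCAD and MCP in the forms treated above all miss it by a power of $p/s$. To reach the offline rate one has to leave this class of updates, for example by storing the gradient as in Gao et al.\ (2026) and Ham et al.\ (2026).

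The lower bounds restrict any guarantee for generalized linear models that includes the models studied here. The upper bounds are proved only for these models, and extending them to other likelihoods and to correlated covariates remains open. We have also assumed equal batch sizes and nonrandom penalties. Whether data-driven tuning can improve the exponent is a further question.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1 Preliminaries}

Write $Z_t=\mu+\xi_t$, and let $G$ be standard normal. By induction, \eqref{shr} gives
\begin{equation}\label{env}
\min_{0\le u\le t}\sum_{u<i\le t}Z_i\ \le\ R_t\ \le\ \max_{0\le u\le t}\sum_{u<i\le t}Z_i,\qquad E_0R_t^2\le t .
\end{equation}
We control overshoots by the following fact: a $N(a,1)$ variable conditioned to be positive is stochastically smaller than $a_++|G|$.

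\begin{lemma}\label{l3}
Let $Y_m$ be a random walk with $N(\nu,1)$ steps and $Y_0=y>0$. Let $D=\min\{m:Y_m\le0\}$.

(i) If $\nu=0$, then $E[Y_1+2;\,Y_1>0]\le y+2$, and
\[
P(D>m)\le C(y+2)(m+1)^{-1/2},\qquad E[Y_m^2;\,D>m]\le C(y+2)^2(m+1)^{1/2}.
\]

(ii) If $0<\nu\le1$, the walk exceeds $1/\nu$ before time $D$ with probability at most $3\nu(y+2)$, and $P(D=\infty)\ge c\nu$.

(iii) If $0<|\nu|\le1$, then $E[D;D<\infty]\le Ce^{2y}/|\nu|$ and $E[D^2;D<\infty]\le Ce^{2y}/|\nu|^3$.
\end{lemma}

\noindent{\it Proof.} (i) The conditional mean undershoot is at most $E|G|<2$. Hence $E[Y_1+2;Y_1\le0]\ge0$, which gives the first claim. Iterating it gives $E[Y_m;D>m]\le y+2$. Both $(Y_m)_+$ and $\one\{D>m\}$ are increasing in the steps, so Harris's correlation inequality gives $P(D>m)\sqrt{m/(2\pi)}\le y+2$. Finally, $E[Y_m^2;D>m]\le y^2+\sum_{i<m}P(D>i)$.

(ii) The function $f(y)=1-e^{-2\nu(y+2)}$ satisfies $Ef(Y_1)=f(y)$. Since $Ee^{2\nu|G|}\le e^{2\nu+2\nu^2}\le e^{4\nu}$, we have $E[f(Y_1);Y_1\le0]\ge0$. Thus $f(Y_m)\one\{D>m\}$ is a nonnegative supermartingale, and the first probability is at most $f(y)/(1-e^{-2})\le3\nu(y+2)$. For the second, the first step exceeds $1$ with probability at least $\bar\Phi(1)$. A Brownian motion with drift $\nu$ started at $1$ then avoids zero with probability $1-e^{-2\nu}$.

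(iii) The likelihood ratio of $m$ steps relative to zero drift is $e^{\nu(Y_m-y)-m\nu^2/2}$. For $\nu>0$, the probability of a later exit from $Y_m>0$ is at most $e^{-2\nu Y_m}$. For either sign of $\nu$, part (i) therefore gives
\[
P(m<D<\infty)\le C(y+2)e^{y}(m+1)^{-1/2}e^{-m\nu^2/2}.
\]
Sum over $m$ with weights $1$ and $2m+1$. \qed

\subsection*{S.2 Proof of Lemma \ref{l1}}

Define the one-sided chain $V_0=0$, $V_t=\eta_t\{(V_{t-1}+Z_t)_+\}$. It obeys the upper bound for $R_t$ in \eqref{env}. For $\mu\ge0$,
\begin{equation}\label{one}
R_t\le V_t,\qquad P_\mu(V_t=0)\le P_0(V_t=0),\qquad E_0V_t^2\le E_0R_t^2 .
\end{equation}
The first two claims follow from monotonicity. For the third, let $Z_t'=-Z_t$ if $R_{t-1}<0$ and $Z_t'=Z_t$ otherwise. Under $P_0$ these are independent standard normal variables, and $|R_t|=\eta_t(\,||R_{t-1}|+Z_t'|\,)$ dominates the one-sided chain driven by them.

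An \emph{excursion} starts at each time $u$ with $V_u=0$. It is \emph{alive} at $t>u$ if $V_{u+1},\dots,V_t$ are all positive. Fix $a\ge1$ and $0<\mu\le1/a$. For each excursion define:
\begin{itemize}
\item $\tau$, the first time at which it is alive and $V_t>a$;
\item $Y_t=V_\tau+Z_{\tau+1}+\dots+Z_t$ for $t\ge\tau$;
\item $\tau^*$, the first time $t\ge\tau$ at which it is alive and $Y_t>1/\mu$.
\end{itemize}
A time that does not exist is set to $\infty$. While the excursion is alive, $V_t\le Y_t$.

\begin{lemma}\label{l4}
For $\sigma=\tau$ and for $\sigma=\tau^*$,
\[
P_\mu(R_B>1/\mu)\le C\mu\,E_0\sum_{\rm excursions}(V_\sigma+2)\one\{\sigma\le B\}+CBe^{-c/(\mu a^2)} .
\]
\end{lemma}

\noindent{\it Proof.} For an excursion starting at $u$, let $S_t=Z_{u+1}+\dots+Z_t$. Call an excursion with $\sigma\le B$ \emph{regular} if $S_\sigma\le3/\mu$. It is regular whenever $S_\tau\le1/\mu$ and $\max_{t\le B}Z_t\le1/\mu$. Indeed, if $\sigma>\tau$, then $S_\sigma\le S_\tau+Y_\sigma$ and $Y_\sigma\le2/\mu$.

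We first bound the probability of an irregular excursion. We have $P_\mu(\max_{t\le B}Z_t>1/\mu)\le CBe^{-c/\mu}$. Put $m=\lfloor1/(2\mu)\rfloor$. If $\tau<\infty$ and $S_\tau>1/\mu$, then either $\max_{t\le u+m}S_t>1/\mu$, or the excursion stays in $(0,a]$ for $m$ steps. The first event has probability at most $e^{-1/(4\mu)}$, by the Gaussian maximal inequality. For the second, a block of $\lceil a^2\rceil$ steps has sum at most $-a$ with probability at least $\Phi(-3)$, and such a block ends the excursion. The second event thus has probability at most $Ce^{-c/(\mu a^2)}$. A union bound over $u<B$ gives the last term in the lemma.

If $R_B>1/\mu$, then $V_B>1/\mu$. Some excursion then has $\sigma\le B$ and exceeds $1/\mu$ at or after $\sigma$. While alive, $V$ lies below the random walk started from $V_\sigma$. By Lemma \ref{l3}(ii), the conditional probability of this exceedance is at most $3\mu(V_\sigma+2)$.

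It remains to change the measure. The excursion from $u$ is a function of $Z_{u+1},Z_{u+2},\dots$, which are independent of $\{V_u=0\}$. For a regular excursion, their likelihood ratio at $\sigma$ is $e^{\mu S_\sigma-(\sigma-u)\mu^2/2}\le e^3$. Use $P_\mu(V_u=0)\le P_0(V_u=0)$ and sum over $u$. \qed

\medskip
To prove Lemma \ref{l1}, take $a=1$ and $\sigma=\tau^*$, and work under $P_0$. Following the special-function method of Burkholder (1984), we use a function that shrinkage can only decrease:
\[
w(r,x)=r^4+r(x-r)^3=rx(x^2-3rx+3r^2),\qquad r,x\ge0 .
\]
It satisfies
\[
\partial w/\partial r=x(x-3r)^2\ge0,\qquad w(r,x)\ge rx^3/4 .
\]
For an excursion with $\tau\le B$ and for $t\ge\tau$, put
\[
W_t=\{w(V_t+2,Y_t+2)+400\}\,\one\{\text{alive at }t\}.
\]
Suppose the excursion is alive at $t-1\ge\tau$, with $V_{t-1}=v$ and $Y_{t-1}-v=d\ge0$. Since $V_t\le(v+Z_t)_+$ and $w$ increases in $r$,
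\[
W_t\le\{(v+Z_t+2)^4+(v+Z_t+2)d^3+400\}\,\one\{v+Z_t>0\}.
\]
Lemma \ref{l3}(i) now gives
\[
E_0[W_t\mid Z_1,\dots,Z_{t-1}]\le W_{t-1}+6(v+2)^2+3-400\,\Phi(-v)\le W_{t-1}+57v^2 .
\]
The last step uses $400\,\Phi(-1)>57$ when $v\le1$, and $6(v+2)^2+3\le57v^2$ when $v>1$.

If $\sigma\le B$, then $W_\sigma\ge(V_\sigma+2)/(4\mu^3)$. Also $1<V_\tau\le1+Z_\tau$, so
\[
W_\tau\le481V_\tau^4\le481\big[\gamma^2V_\tau^2+(1+Z_\tau)^4\one\{1+Z_\tau>\gamma\}\big].
\]
Apply optional stopping between $\tau$ and $\min(\sigma,B)$, and sum over excursions. Different excursions are alive at different times, so
\[
E_0\sum_{\rm excursions}(V_\sigma+2)\one\{\sigma\le B\}\le C\mu^3\Big\{\gamma^2\sum_{t\le B}E_0V_t^2+Be^{-\gamma^2/8}\Big\}.
\]
Lemma \ref{l4} and \eqref{one} finish the proof. \qed

\subsection*{S.3 Proof of Lemma \ref{l2}}

Fix a time $t$. The sequence $h_v$ is nondecreasing and $\lambda_v$ is nonincreasing.

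\medskip\noindent{\it Step 1: risk at zero.}
Put $\lambda=\lambda_t$. If $R_t>0$, let $u$ be the first time of the final run of positive values. For $u\le v\le t$,
\[
h_u<R_v\le S_v:=\sum_{i=u}^v(Z_i-\lambda).
\]
By symmetry, $E_0R_t^2\le2\sum_{u\le t}E_0[S_t^2;\ \min_{u\le v\le t}S_v>h_u]$.

Let $m=t-u+1$. Removing the drift $-\lambda$ introduces the factor $e^{-\lambda S_t-m\lambda^2/2}$, and on the event in question
\[
S_t^2e^{-\lambda S_t}\le2h_u^2e^{-\lambda h_u}+2(S_t-h_u)^2 .
\]
Without drift, the first step exceeds $h_u$ with probability $q_u$, and its overshoot is stochastically smaller than $|G|$. Lemma \ref{l3}(i) gives
\begin{equation}\label{null}
E_0R_t^2\le C\sum_{u\le t}q_u\,e^{-m\lambda^2/2}\big(h_u^2e^{-\lambda h_u}m^{-1/2}+m^{1/2}\big).
\end{equation}
For $\lambda=\sqrt{M/t}$, use $h^2e^{-\lambda h}\le\lambda^{-2}$. The terms with $m\le t/2$ have $q_u\le(Mt)^{-1/2}$ and contribute at most $C(Mt)^{-1/2}\lambda^{-3}=Ct/M^2$. The other terms contribute at most $Ce^{-M/4}\sqrt t\sum_{u\le t}q_u\le Ct/M^2$. For $\lambda=0$, \eqref{null} is at most $CM^{-1/2}(h_t^2+t)$, and $h_t^2\le\log(Mt)$. This proves both claims about $\rho_t(0)$.

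\medskip
The remaining steps use only $0\le\lambda_v\le\sqrt{M/v}$, so they cover both rules. By symmetry and \eqref{env}, it suffices to treat $\mu>0$. Put
\[
\Xi=\max_{0\le u\le v\le t}|\xi_{u+1}+\dots+\xi_v| .
\]
Doob's inequality gives $E\Xi^2\le16t$. By \eqref{env}, $R_t-t\mu\le\Xi$ and $R_v\ge-\Xi$ for $v\le t$. Also $\sum_{v\le t}\lambda_v\le2\sqrt{Mt}$. It remains to show that $E_\mu(t\mu-R_t)_+^2\le CMt$.

\medskip\noindent{\it Step 2: $\mu>1$.}
Let $t_0=\min(t,\lfloor4M/\mu^2\rfloor)$, so that $\mu t_0\le2\sqrt{Mt}$. Let $Q$ count the times $v\in(t_0,t]$ with $R_v=0$. Since $z-\eta_v(z)\le\lambda_v+h_t\one\{\eta_v(z)=0\}$,
\[
t\mu-R_t\le4\sqrt{Mt}+2\Xi+h_tQ .
\]
For $v\in(t_0,t]$ we have $\mu-\lambda_v\ge1/2$. By Lemma \ref{l3}(ii), each zero counted by $Q$ is the last one with conditional probability at least
\[
c\,\bar\Phi(h_t-1/2)\ge c\,\varphi(h_t)\ge c\,h_tq_t .
\]
Thus $Q$ is dominated by a geometric variable, and $h_t^2EQ^2\le C/q_t^2\le CMt$.

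\medskip\noindent{\it Step 3: $0<\mu\le1$.}
Let $T$ be the last time $v\le t$ with $R_v\le0$. After $T$ the increments of $R$ equal $Z_v-\lambda_v$, so
\[
t\mu-R_t\le\mu T+2\Xi+2\sqrt{Mt}.
\]
We need $\mu^2ET^2\le CMt$. Put $t_0=\lceil4M/\mu^2\rceil$. Then $\mu\min(t,t_0)\le\sqrt{5Mt}$, which settles the case $t\le t_0$. Assume $t>t_0$. Note that $q_{t_0}\le\mu$, and that $\lambda_v\le\mu/2$ for $v\ge t_0$.

We compare $R$ with a time-homogeneous chain. Set $\tilde R_{t_0}=\min(R_{t_0},0)$. For $v>t_0$, put $z=\tilde R_{v-1}+Z_v$ and
\[
\tilde R_v=\begin{cases}
z-\mu/2,&\text{if }\tilde R_{v-1}\ge0\text{ and }z-\mu/2>h_t,\\
z,&\text{if }z<-h_{t_0},\\
0,&\text{otherwise.}
\end{cases}
\]
For $v\le t$ we have $\tilde R_v\le\eta_v(z)$ in each case, so $\tilde R_v\le R_v$ by induction. Let $t_0+T_0$ be the first zero of $\tilde R$ and $t_0+T_0+T_1$ its last zero. Negative runs end at zero almost surely, so the chain is positive after its last zero. Hence $T\le t_0+T_0+T_1$.

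If $T_0>m$, then by \eqref{env} some sum $Z_{u+1}+\dots+Z_{t_0+m}$ with $u\le t_0$ is negative. The exponential maximal inequality, applied to the backward sums, gives $P(T_0>m)\le e^{-m\mu^2/2}$. Thus $ET_0^2\le C\mu^{-4}$.

Let $H\le\infty$ be the return time of $\tilde R$ from zero to zero. A cycle consists of one step, possibly a positive run, and then possibly a negative run.
\begin{itemize}
\item A positive run occurs with probability $\alpha=\bar\Phi(h_t-\mu/2)\ge q_t$. During it, $\tilde R-h_t$ is a walk with drift $\mu/2$, stopped on leaving $(0,\infty)$.
\item A negative run occurs with probability at most $\alpha+q_{t_0}\le\alpha+\mu$. During it, $-\tilde R-h_{t_0}$ is a walk with drift $-\mu$, stopped in the same way.
\end{itemize}
Both walks start from overshoots stochastically smaller than $1+|G|$. Lemma \ref{l3}(ii) and (iii) give $\theta:=P(H=\infty)\ge c\alpha\mu$ and
\[
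m_1:=E[H;H<\infty]\le C(1+\alpha/\mu),\qquad m_2:=E[H^2;H<\infty]\le C\mu^{-2}(1+\alpha/\mu).
\]
The time $T_1$ is the total length of the independent cycles before the first infinite one. Expanding its square,
\[
ET_1^2=\frac{m_2}{\theta}+\frac{2m_1^2}{\theta^2}\le C\Big(\frac1{\alpha\mu}+\frac1{\mu^2}\Big)^2 .
\]
Therefore $\mu^2E(T_0+T_1)^2\le C(q_t^{-2}+\mu^{-2})\le CMt$, because $t>t_0\ge\mu^{-2}$. \qed

\subsection*{S.4 Proofs of Theorems \ref{t1} and \ref{t2}}

We record two facts. First, $B\mu^2\ge2$ implies $1/\mu\le B\mu/2$. Hence
\begin{equation}\label{miss}
B\mu^2\ge2\ \text{ and }\ P_\mu(R_B>1/\mu)\le\tfrac12\quad\Longrightarrow\quad\rho_B(\mu)\ge B\mu^2/8 .
\end{equation}
Second, consider soft thresholding at nonincreasing levels $\lambda_v>0$. Then $R_t\le\max_u\sum_{u<i\le t}(Z_i-\lambda_t)$. The exponential maximal inequality gives $P_0(R_t>x)\le e^{-\lambda_tx-\lambda_t^2/2}$ for $x>0$. Moreover, step $v$ shrinks by at most $\lambda_v$. Therefore
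\begin{equation}\label{lasso}
\rho_t(0)\le\frac{4e^{-\lambda_t^2/2}}{t\lambda_t^2},\qquad \bar\rho_t\le\Big(1+t^{-1/2}\sum_{v\le t}\lambda_v\Big)^2 .
\end{equation}

\noindent{\it Proof of Theorem \ref{t1}.}
(a) Take any finite $\cE>\Eloc$ and put $\varepsilon=\cE/p$. The choice $\bb=\boldsymbol 0$ gives $\limsup_t\rho_t(0)<\varepsilon$. Hence $\sum_{t\le B}E_0R_t^2\le\varepsilon B^2$ for large $B$. For fixed $M>0$ and $\mu=\sqrt{M/B}$, Lemma \ref{l1} with $\gamma=1$ gives
\[
P_\mu(R_B>1/\mu)\le CM^2\varepsilon+o(1).
\]
Choose $M=c_0\varepsilon^{-1/2}$, with $c_0$ so small that this is eventually at most $1/2$. If $M<2$, then $\cE\ge cp$ and we are done. Otherwise let $\bb$ have $s$ coordinates equal to $\mu/\sqrt n$. Then $N_B\|\bb\|^2=sM$ is bounded, and \eqref{miss} gives
\[
\cE\ge sM/8=c_0\,s\,(p/\cE)^{1/2}/8 .
\]
Thus $\cE\ge c\,s^{2/3}p^{1/3}$. Let $\cE$ decrease to $\Eloc$.

(b) This follows from Lemma \ref{l2} and \eqref{split}.

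(c) For the upper bound, use (b), or use \eqref{lasso} with $\lambda_v=\sqrt{2\log k}$ for all $v$. For the lower bound we may assume $B\le k^{1/3}$, since the maximum increases with $B$. We may also assume $\max_{b\le B}\cE_b\le sB$. Then $\rho_t(0)\le B/k\le B^{-2}$ for $t\le B$, so $\sum_{t\le B}E_0R_t^2\le1$. Apply Lemma \ref{l1} with $\gamma^2=8\log k$ and $\mu=c_1/\log k$. For a small universal $c_1$, its right side is at most $1/2$ for all $k\ge2$. If $B\mu^2\ge2$, then \eqref{miss} gives $\bar\rho_B\ge B\mu^2/8$. Otherwise the same bound follows from $\bar\rho_B\ge1$, which is the minimaxity of the sample mean. Finally, $\cE_B\ge s\bar\rho_B$. \qed

\medskip\noindent{\it Proof of Theorem \ref{t2}.}
With $\lambda_t=\sqrt{M/t}$ and $M=\sqrt k$, \eqref{lasso} and \eqref{split} give $\cE_t\le9sM+4p/M=13\sqrt{sp}$.

For a convex penalty, $\eta_t$ is $1$-Lipschitz, so $d_t(z)=z-\eta_t(z)$ is odd and nondecreasing. Put $z_t=R_{t-1}+Z_t$ and $\Lambda_B=\sum_{t\le B}\sup_zd_t(z)$. We have
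\[
B\mu-R_B=\sum_{t\le B}d_t(z_t)-\sum_{t\le B}\xi_t .
\]
With the $\xi_t$ held fixed, \eqref{env} shows that every $z_t\to\infty$ as $\mu\to\infty$. Fatou's lemma gives $B\bar\rho_B\ge\Lambda_B^2$.

Take any finite $\cE>\limsup_b\cE_b$ and put $\varepsilon=\cE/p$. If $\varepsilon>1/2$ there is nothing to prove. Otherwise, for large $B$ we have $E_0R_t^2+1\le\varepsilon B$ for all $t\le B$. Since $z^2-\eta_t(z)^2\le2|z||d_t(z)|$,
\[
B/2\le B-E_0R_B^2=\sum_{t\le B}E_0\{z_t^2-\eta_t(z_t)^2\}\le2\Lambda_B\sqrt{\varepsilon B}.
\]
Hence $\bar\rho_B\ge1/(16\varepsilon)$, and \eqref{split} gives $\cE^2\ge sp/16$. \qed

\subsection*{S.5 Proof of Theorem \ref{t3}}

Part (b) follows from Lemma \ref{l2} and \eqref{split}.

For (a), suppose first that $h_t>3\sqrt{\log t}$ for infinitely many $t$. The monotone sequence $(h_t)$ is then nondecreasing. Fix $L>0$, take such a $t$ large, and set $B=t^2$ and $\mu=L/t$. With probability at least $c$, both $V_t\le3\sqrt t$ and $Z_{t+1}+\dots+Z_{2t}\le-3\sqrt t$. On this event $V$ vanishes at some time in $(t,2t]$. Also $\max_{v\le B}Z_v\le h_t$ with probability tending to one, and then $V$ stays at zero from that time until $B$. Thus $P_\mu(R_B\le0)\ge c$ and $\rho_B(\mu)\ge cL^2$. As $L$ is arbitrary, $\Eloc=\infty$.

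Otherwise $a_0:=\max(1,\kappa\max_{t\le2B}h_t)=O(\sqrt{\log B})$. Fix $M>0$. Apply Lemma \ref{l4} with $a=2a_0$, $\sigma=\tau$ and $\mu=\sqrt{M/B}$. Since $V_\tau+2\le4(V_\tau-a_0)$,
\[
P_\mu(R_B>1/\mu)\le C\mu A+o(1),\qquad A=E_0\sum_{\rm excursions}(V_\tau-a_0)\one\{\tau\le B\}.
\]
If $Y_t>a_0$ for all $t\in[\tau,2B]$, no shrinkage occurs after $\tau$ and $V_{2B}=Y_{2B}$. This can happen for at most one excursion.

Embed the Gaussian walk in a Brownian motion $\mathcal W$. For $r>0$ and $m\ge B$, the reflection principle gives
\[
E\Big[(r+\mathcal W_m)^2;\ \min_{[0,m]}(r+\mathcal W)>0\Big]=E\big[(r+\mathcal W_m)|r+\mathcal W_m|\big]\ge2rE|\mathcal W_m|\ge cr\sqrt B .
\]
The first inequality holds because the middle expression vanishes at $r=0$ and has derivative $2E|r+\mathcal W_m|$. Taking $r=V_\tau-a_0$ and using \eqref{one}, we obtain $E_0R_{2B}^2\ge c\sqrt B\,A$.

Now take any finite $\cE>\Eloc$ and put $\varepsilon=\cE/p$. Then $P_\mu(R_B>1/\mu)\le C\sqrt M\varepsilon+o(1)$. Choose $M=c_0\varepsilon^{-2}$ with $c_0$ small. As in the proof of Theorem \ref{t1}(a), either $\cE\ge cp$ or $\cE\ge sM/8$. In both cases $\cE\ge c\,s^{1/3}p^{2/3}$. \qed

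\subsection*{S.6 Proof of Theorem \ref{t4}}

Here $K$ denotes constants depending only on $p$ and $L$. Put $\boldsymbol R_t=N_t\hat\bb_t/\sqrt n$, $\boldsymbol\mu=\sqrt n\bb$ and $\boldsymbol\Delta_t=\bb-\hat\bb_t$. Then $\|\boldsymbol\mu\|^2\le L/b$, and \eqref{cd} reads
\[
R_{t,j}=\eta_t(R_{t-1,j}+\mu_j+\xi_{t,j}+\zeta_{t,j}),
\]
where
\[
\xi_{t,j}=n^{-1/2}\sum_ix_{tij}\epsilon_{ti},\qquad \zeta_{t,j}=n^{-1/2}\sum_i\sum_{l\ne j}x_{tij}x_{til}\Delta_{t-1,l}.
\]
Given the past, $\xi_{t,j}$ is standard normal and independent of $\zeta_{t,j}$. The products $x_{tij}x_{til}$ in $\zeta_{t,j}$ are independent signs. Hence $\zeta_{t,j}$ is conditionally centered and sub-Gaussian with variance proxy $\delta=\|\boldsymbol\Delta_{t-1}\|^2$.

\medskip\noindent{\it Step 1: fourth moments.}
If $E[\boldsymbol e\mid\boldsymbol A]=\boldsymbol 0$, expanding the norm gives
\[
E\|\boldsymbol A+\boldsymbol e\|^4\le E\{\|\boldsymbol A\|^4+8\|\boldsymbol A\|^2\|\boldsymbol e\|^2+3\|\boldsymbol e\|^4\}\le\big\{(E\|\boldsymbol A\|^4)^{1/2}+4(E\|\boldsymbol e\|^4)^{1/2}\big\}^2 .
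\]
Let $g_t=(E\|\boldsymbol R_t\|^4)^{1/2}$. Shrinkage does not increase the norm, and $\|\boldsymbol\Delta_{t-1}\|\le\|\bb\|+2\|\boldsymbol R_{t-1}\|/t$. Therefore
\[
g_t\le(g_{t-1}^{1/2}+\|\boldsymbol\mu\|)^2+K(1+g_{t-1}/t^2)\le(1+1/b+K/t^2)\,g_{t-1}+K .
\]
For $1\le t\le b$ this gives $g_t\le Kt$ and $E\|\boldsymbol\Delta_t\|^4\le K/t^2$. By \eqref{env}, the chain \eqref{rec} with drift $\mu_j$ also satisfies $ER_t^4\le Kt^2$.

\medskip\noindent{\it Step 2: the innovations are nearly Gaussian.}
Given the past, consider the Kullback--Leibler divergence of the law of $\xi_{t,j}+\zeta_{t,j}$ from $N(0,1)$. By convexity it is at most $\delta/2$. For $\delta<1$, the chi-square bound shows that it is also at most
\[
\log Ee^{\zeta\zeta'}\le\log Ee^{\delta\zeta^2/2}\le-\tfrac12\log(1-\delta^2),
\]
where $\zeta,\zeta'$ are independent copies of $\zeta_{t,j}$. Using the first bound when $\delta\ge1/2$ and the second otherwise, the divergence is at most $\delta^2$.

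Fix $t_0$. By Step 1, the expected divergences at times $t_0<t\le b$ sum to at most $K/t_0$. Apply the chain rule, convexity and Pinsker's inequality. The law of $R_{b,j}$ is then within $K/\sqrt{t_0}$, in total variation, of the law at time $b$ of the chain \eqref{rec} restarted from $R_{t_0,j}$ at time $t_0$.

\medskip\noindent{\it Step 3: the state at $t_0$ is forgotten.}
Let $F_r$ be the distribution function at time $b$ of \eqref{rec}, with drift $\mu_j$, started from $r$ at time $t_0$. It is monotone in $r$. The restarted chain and the chain started from $R_0=0$ both have laws that are mixtures of the $F_r$. By Step 1, both mixing laws put mass at most $K/t_0^2$ outside $[-t_0,t_0]$. It therefore suffices to compare $F_{t_0}$ and $F_{-t_0}$.

At zero drift, use reflection coupling. Drive the chain from $t_0$ by the increments of a Brownian motion $\mathcal W$, and the chain from $-t_0$ by their negatives, applying the maps $\eta_t$ at integer times. The two paths are mirror images until they meet at zero, after which we give them the same increments. By \eqref{shr}, they meet no later than the time at which $t_0+\mathcal W$ hits zero. They thus meet within $t_0^4$ steps with probability at least $1-1/t_0$.

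Over these $t_0^4$ steps, the drift $\mu_j=O(b^{-1/2})$ changes each law by $o(1)$ in total variation. Later steps do not increase the total variation distance. Hence $\sup_x|F_{t_0}(x)-F_{-t_0}(x)|\le1/t_0+o(1)$.

Let $b\to\infty$ and then $t_0\to\infty$. The distribution functions of $(R_{b,j}-b\mu_j)/\sqrt b$ under \eqref{cd} and under \eqref{rec} differ by $o(1)$, uniformly in their argument and in $\bb$. Their fourth moments are bounded by Step 1, so their second moments also differ by $o(1)$. Summing over $j$ proves the convergence. It follows that $\Eloc$ is the same in both models, and Theorems \ref{t1} and \ref{t3} give the last assertion. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In {\it Recent Advances in Statistics}, 511--528. Academic Press.
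\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} 24, 2524--2535.
\item Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. {\it Ann. Probab.} 12, 647--702.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. {\it J. R. Stat. Soc. B} 54, 41--81.
\item Duchi, J. C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. {\it Ann. Statist.} 49, 21--48.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.
\item Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.
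\item Liu, Y. and Wu, Y. (2007). Variable selection via a combination of the $L_0$ and $L_1$ penalties. {\it J. Comput. Graph. Statist.} 16, 782--798.
\item Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. {\it Electron. J. Stat.} 17, 3443--3471.
\item Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Stat. Soc. B} 82, 69--97.
\item Ma, X., Lin, L. and Gai, Y. (2021). A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.
\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics} 58, 393--403.
\item Steinhardt, J., Wager, S. and Liang, P. (2014). The statistics of streaming sparse regression. arXiv:1412.4182.
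\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it J. R. Stat. Soc. B} 58, 267--288.
\item Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. {\it J. Mach. Learn. Res.} 11, 2543--2596.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.} 38, 894--942.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. {\it Electron. J. Stat.} 11, 752--799.
\end{list}

\end{document}
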